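# The Minimax Rate of Lasso Regression with Limited Attribute Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with limited attribute observation, a learner may read only $k$ of the $d$ attributes of each training example. For $\ell_1$-constrained least squares (Lasso), $O(d\log d/(k\epsilon^2))$ examples are known to suffice for excess risk $\epsilon$, and $\Omega(d/(k\epsilon))$ are known to be necessary. Hazan and Koren (2012) left this gap open. This paper closes it by improving both bounds. For every $2\le k\le d/2$ and every sample size $n$, the minimax excess risk is, up to universal constants,
$$\min\Big\{1,\sqrt{\big(d/k+\log(1+d/\sqrt n)\big)/n}\Big\}.$$
The algorithm sorts attributes into bins by their current weights and samples a bin by its rank. The lower bound hides the signal in nearly degenerate directions that no $k$ attributes can isolate, and it applies to adaptive and improper learners. It also shows that withholding a single attribute per example rules out the $1/n$ rate of fully observed regression.

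## 1 Introduction

Linear regression usually assumes that training examples are seen in full. When each attribute is a medical test or a sensor query, a learner may afford only a few measurements per example. Learning under this restriction goes back to Ben-David and Dichterman [1], and Cesa-Bianchi, Shalev-Shwartz and Shamir [2] formulated it for linear regression. For the Lasso, they proved that $\Omega(d/(k\epsilon))$ examples are necessary. Hazan and Koren [3] proved that $O(d\log d/(k\epsilon^2))$ suffice and asked how the remaining gap should be closed. An answer has to settle three questions.

**Dependence on Accuracy:** The two bounds differ by a factor $1/\epsilon$. The squared loss is curved, so the upper bound might be the loose one.

**Dependence on Dimension:** Limited observation costs a factor $d/k$, and selecting among $d$ attributes costs a logarithm. These costs could multiply or add.

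**Fast Rates:** With full observation, the excess risk eventually decays as $d/n$ [4, 5]. With limited observation, such rates are known under restricted strong convexity [6]. The question is whether they hold without conditions on the design.

Later work refined the upper bound using the second moments of the attributes [7]. It also showed that arbitrary accuracy can be impossible for other losses, or with one attribute per example [8]. These results leave the worst-case gap for the Lasso unchanged.

This paper answers all three questions. Its contributions are as follows.

**c1.** An algorithm called rank-binned mirror descent (RBMD) attains excess risk $\epsilon$ with $O\big((d/k+\log(1+d\epsilon))/\epsilon^2\big)$ examples. The two costs therefore add (Theorem 1).

**c2.** A matching lower bound holds for all $k\le d/2$ and all $\epsilon$ below a universal constant. For every $k<d$, the minimax excess risk cannot decay faster than $n^{-1/2}$ (Theorem 2).

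**c3.** If only the total number of readings is limited, $\Theta(\min\{d/\epsilon^2,\,d^2/\epsilon\})$ readings are necessary and sufficient (Corollary 3).

## 2 Problem Statement and Preliminaries

An example is a pair $(x,y)\in[-1,1]^d\times[-1,1]$ drawn from an unknown distribution. The risk of a predictor $f$ is $L(f)=\mathbb E(f(x)-y)^2$, and $L(w)$ denotes the risk of $x\mapsto\langle w,x\rangle$. The learner receives $n$ independent examples and sees their labels. It may read at most $k$ attributes of each example. Readings can be made in any order, and each may depend on everything seen earlier. The minimax excess risk is
$$\mathcal R(d,k,n)=\inf_{\text{learner}}\ \sup_{\text{distribution}}\Big(\mathbb E\,L(\hat f)-\min_{\|w\|_1\le1}L(w)\Big).$$
The problem with $\|w\|_1\le B$ and $|y|\le B$ reduces to this one by scaling, which multiplies the risk by $B^2$.

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_Q^2=v^\top Qv$. The Bregman divergence of $\psi$ is $D_\psi$.

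For the algorithm and Appendix A, replace $x$ by $(x,-x)\in[-1,1]^N$, where $N=2d$. The $\ell_1$ ball becomes the probability simplex $\Delta\subset\mathbb R^N$, and each coordinate still costs one reading. Let $w^*$ minimize $L$ over $\Delta$, and let $\Sigma=\mathbb E\,xx^\top$. First-order optimality gives
$$\|w-w^*\|_\Sigma^2\le L(w)-L(w^*)\qquad\text{for all }w\in\Delta.\tag{1}$$
Finally, set $\ell=\max\{1,\lfloor(k-1)/2\rfloor\}$ and $K=N/\ell$, so that $1\le K\le 8d/k$.

## 3 Rank-Binned Mirror Descent

A gradient estimated from a few attributes carries two kinds of noise. One comes from the choice of attributes, and the other from the example itself. RBMD controls them with separate parts of its regularizer.

### 3.1 Algorithm

Given $w\in\Delta$, sort the coordinates by decreasing weight. If $k\ge3$, let $A$ hold the first $\ell$ of them. If $k=2$, let $A=\emptyset$. Cut the remaining list into consecutive bins $\mathcal B_1,\dots,\mathcal B_m$ of size $\ell$, the last possibly smaller. Then $m\le K$.

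Draw one bin $\mathcal B_I$ with $\Pr(I=j)\propto j^{-1/2}$. Independently draw a coordinate $J\sim w$. Reading $A\cup\mathcal B_I\cup\{J\}$ takes at most $k$ attributes. With $p_i=\Pr(i\in A\cup\mathcal B_I)$, define
$$\hat g_i=(x_J-y)\,\frac{x_i}{p_i}\,\mathbf 1\{i\in A\cup\mathcal B_I\}.\tag{2}$$
Then $\mathbb E\hat g=\nabla L(w)/2$. The product form of (2) follows [2, 3]. Sorting weights into bins and importance-weighting one sampled bin is the scheme that Ghari and Shen [9] use for kernel updates. Here the bin is drawn by rank, and the leading coordinates are always read.

For $0<\gamma\le1/2$, let $h_\gamma(w)=-\gamma^{-1}\sum_iw_i^{1-\gamma}$. The regularizer is
$$\psi(w)=a\,h_{1/2}(w)+b\,h_\gamma(w)+\frac c2\|w-w^\circ\|_Q^2.\tag{3}$$

> **Algorithm 1: One pass over $n$ examples**
>
> **Input:** $s\in[1,N]$, $c\ge0$, $Q\succeq0$ and $w^\circ\in\Delta$.
>
> 1. Set $\lambda=\max\{10,\log(N/s)\}$, $\gamma=1/\lambda$, $a=24\sqrt{Kn/N}$ and $b=12s^{-\gamma}\sqrt{n/\lambda}$.
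> 2. Set $w_1=\arg\min_\Delta\psi$.
> 3. For $t=1,\dots,n$, form $\hat g_t$ by (2) from $w_t$ and a fresh example. Set $w_{t+1}=\arg\min_{w\in\Delta}\langle\hat g_t,w\rangle+D_\psi(w,w_t)$.
>
> **Output:** $\bar w=\frac1n\sum_{t=1}^nw_t$.

One pass with $s=1$ and $c=0$ is already optimal when $k\le d/\log d$ or $n\le d^{3/2}$. The quadratic term in (3) handles the remaining range. Below, $N_0$ is a sufficiently large universal constant.

> **Algorithm 2: RBMD on $n$ examples**
>
> 1. Let $n'=\lfloor n/3\rfloor$. If $N<N_0$, or $K>\log N$, or $n'<N^{3/2}$, return the output of Algorithm 1 on all $n$ examples with $s=1$ and $c=0$.
> 2. Otherwise, obtain $w^\circ$ by running RBMD on $n'$ examples.
> 3. For each of $n'$ fresh examples, draw two independent uniform $\ell$-subsets of $[N]$. Let $\tilde x$ and $\tilde x'$ equal $Kx$ on the respective subsets and zero elsewhere. Let $\hat\Sigma$ be the average of $X=(\tilde x\tilde x'^\top+\tilde x'\tilde x^\top)/2$.
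> 4. Set $Q=\hat\Sigma(\hat\Sigma+I)^{-1}\hat\Sigma$ if $\hat\Sigma+I\succ0$, and $Q=0$ otherwise.
> 5. Set $\Lambda=64K^3(1+N/\sqrt{n'})$, $s=\min\{N,\sqrt{n'}/\Lambda\}$ and $c=s\sqrt{n'}$. Return the output of Algorithm 1 on $n'$ fresh examples.

**Complexity.** Each step sorts $N$ numbers and solves one convex program over the simplex. When $c=0$, the objective is separable and the memory is $O(d)$. Otherwise the memory is $O(d^2)$.

### 3.2 Risk Analysis

The analysis uses only the conditions of Section 2:

**(as1)** The examples are independent and identically distributed.

**(as2)** $\|x\|_\infty\le1$ and $|y|\le1$ almost surely.

Define
$$\rho(d,k,n)=\min\left\{1,\ \sqrt{\frac{d/k+\log(1+d/\sqrt n)}{n}}\right\}.$$
The first theorem, proved in Appendix A, bounds the risk of RBMD.

**Theorem 1.** *Under (as1)–(as2), for all $2\le k\le d$ and $n\ge1$, the output of RBMD satisfies*
$$\mathbb E\,L(\bar w)-L(w^*)\lesssim\rho(d,k,n).$$

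The second theorem, proved in Appendix B, holds for learners that may output any predictor. In all its instances, $\mathbb E[y\mid x]$ is a linear function with $\ell_1$ norm at most $1/2$.

**Theorem 2.** *Let $d\ge2$.*

1. *A learner that makes at most $M$ readings in total, on any finite number of examples, has worst-case expected excess risk $\gtrsim\min\{1,\sqrt{d/M},\,d^2/M\}$.*
2. *If $1\le k\le d/2$, then $\mathcal R(d,k,n)\gtrsim\rho(d,k,n)$.*
3. *If $1\le k<d$, then $\mathcal R(d,k,n)\gtrsim d^{-3}n^{-1/2}$.*

Part 2 uses two constructions. For $\epsilon\ge1/d$, about $1/\epsilon$ weakly relevant attributes are hidden among independent ones. For $\epsilon<1/d$, the examples lie close to a subspace, and the regression vector is orthogonal to it. A learner that sees a whole example can project away the large component in the subspace. For a learner that sees at most half of it, that component acts as noise.

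**Corollary 3.** *Let $\epsilon$ be below a universal constant. For $2\le k\le d/2$, the number of examples necessary and sufficient for expected excess risk $\epsilon$ is*
$$\Theta\left(\frac{d/k+\log(1+d\epsilon)}{\epsilon^2}\right).$$
*If only the total number of readings is limited, the number of readings necessary and sufficient is $\Theta(\min\{d/\epsilon^2,\,d^2/\epsilon\})$.*

*Proof.* The first claim follows by solving $\rho\asymp\epsilon$ for $n$. For the second, Theorem 2(1) gives necessity, and Theorem 1 with $k=2$ uses $O(d/\epsilon^2)$ readings. When $\epsilon\le1/d$, read $O(d/\epsilon)$ examples in full instead. This suffices because empirical risk minimization over the convex hull of $N\le\sqrt n$ bounded functions has expected excess squared risk $O(N/n)$ for bounded labels [5]. ∎

**Comparison with [2, 3].** For $k\le d/\log d$, the sample complexity is $\Theta(d/(k\epsilon^2))$. This raises the lower bound of [2] by a factor $1/\epsilon$ and lowers the upper bound of [3] by a factor $\log d$. The $\Omega(d/\epsilon^2)$ lower bound on readings in [3] concerns ridge regression with $\epsilon=\Omega(d^{-1/2})$.

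**Comparison with prediction with limited advice.** In [10, 11], the learner queries a few experts and competes with the best single one. For that benchmark, the squared loss permits a $1/n$ rate with a constant number of queries [12]. Theorem 2 shows that this rate does not extend to the convex hull of the signed attributes.

**Comparison with bandit regularizers.** The function $h_{1/2}$ removes the logarithm from the regret of adversarial bandits [13]. Sums of regularizers have been used to make two costs additive [14], and tuned exponents have been used to obtain logarithms of ratios [15]. Our analysis uses these ideas. Its additional step is a trace inequality that exploits curvature through $Q$, although $\Sigma$ is estimated too coarsely to resolve its small eigenvalues.

## 4 Conclusions

This paper determined the minimax excess risk of the Lasso with $k$ observed attributes per example, for all $2\le k\le d/2$ and all sample sizes. It also determined the optimal total number of readings. For $d/2<k<d$, the results fix the rate $n^{-1/2}$ but leave its dependence on $d$ and $k$ open. All bounds concern expected risk.

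## A Proof of Theorem 1

We start with a one-coordinate stability bound.

**Lemma 4.** *Let $0<\gamma\le1/2$, $w>0$, $\beta>0$ and $|g|w^\gamma\le\beta/6$. For every $w'\ge0$,*
$$g(w-w')-\beta D_{h_\gamma}(w',w)\le3g^2w^{1+\gamma}/\beta.$$

*Proof.* On $(0,2w]$ we have $h_\gamma''\ge w^{-1-\gamma}/6$. The left side is concave in $w'$, and its derivative at $2w$ is at most $|g|-\beta w^{-\gamma}/6\le0$. Its maximum is thus attained in $[0,2w]$. There it is at most $g(w-w')-\beta w^{-1-\gamma}(w-w')^2/12$. Maximizing this quadratic proves the claim. ∎

**Step 1: Decomposition.** Consider one run of Algorithm 1, conditionally on its inputs. Excess risks never exceed $4$, so for the bounds below we may assume $n\ge\max\{K,\lambda\}$.

Write $\hat g_t=g_t+\xi_t$, where $g_t=(x_J-y)x$ for the example of round $t$. Define
$$\begin{aligned}
Z_t&=\sup_{w\in\Delta}\big[\langle\xi_t,w_t-w\rangle-aD_{h_{1/2}}(w,w_t)\big],\\
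Z_t'&=\sup_{w\in\Delta}\big[\langle g_t,w_t-w\rangle-bD_{h_\gamma}(w,w_t)-\tfrac c2\|w-w_t\|_Q^2\big].
\end{aligned}$$
The iterates have positive coordinates, because the regularizers have infinite slope at zero. The three-point inequality of mirror descent gives
$$\sum_t\langle\hat g_t,w_t-w^*\rangle\le\psi(w^*)-\psi(w_1)+\sum_t(Z_t+Z_t').$$
On $\Delta$ we have $-N^\gamma/\gamma\le h_\gamma\le0$. Also $(N/s)^\gamma\le e$. By convexity of $L$ and $\mathbb E[\hat g_t\mid w_t]=\nabla L(w_t)/2$,
$$\mathbb EL(\bar w)-L(w^*)\le\frac2n\Big(48\sqrt{Kn}+12e\sqrt{\lambda n}+\sum_t\mathbb E(Z_t+Z_t')\Big)+\frac cn\|w^*-w^\circ\|_Q^2.\tag{4}$$
In what follows we condition on $w_t$ and drop the index $t$.

**Step 2: Noise from the choice of attributes.** The vector $\xi$ vanishes on $A$. A coordinate $i\in\mathcal B_j$ has rank at least $j\ell$, so $w_i\le1/(j\ell)$. Moreover, $p_i\ge1/(2\sqrt{jm})$. Hence
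$$\sqrt{w_i}/p_i\le2\sqrt{m/\ell}\le2K/\sqrt N\qquad(i\notin A).$$
We have $|\xi_i|\le2/p_i$ and $\mathbb E\xi_i^2\le4/p_i$. Since $n\ge K$, it follows that $|\xi_i|\sqrt{w_i}\le a/6$. Lemma 4 gives
$$\mathbb EZ\le\frac{12}a\sum_{i\notin A}\frac{w_i^{3/2}}{p_i}\le\frac{24K}{a\sqrt N}=\sqrt{K/n}.\tag{5}$$

**Step 3: The first branch of RBMD.** Here $s=1$, $c=0$ and $|g_i|\le2\le b/6$. Lemma 4 gives $Z'\le12/b=\sqrt{\lambda/n}$. By (4) and (5), the expected excess risk is $\lesssim\sqrt{(K+\log N)/n}$.

Each of the three conditions in line 1 of Algorithm 2 implies $\log N\lesssim K+\log(1+N/\sqrt n)$. The expected excess risk is therefore at most a constant times
$$\rho_n:=\sqrt{\big(K+\log(1+N/\sqrt n)\big)/n}.$$

**Step 4: The covariance estimate.** In Steps 4 and 5, write $n$ for $n'$. Thus $N\ge N_0$, $K\le\log N$ and $n\ge N^{3/2}$. For large $N_0$, these conditions imply $s\ge1$.

Let $P=(\Sigma+I)^{-1}$. The matrix $X$ is unbiased for $\Sigma$. Furthermore,
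$$\|\tilde x\|^2\le KN,\qquad\mathbb E\,\tilde x\tilde x^\top\preceq\Sigma+KI\preceq KP^{-1}.$$
So $Y=P^{1/2}XP^{1/2}$ satisfies $\|Y-\mathbb EY\|\le2KN$ and $\mathbb EY^2\preceq K^2NI$.

We use the matrix Bernstein inequality [16]. For $n$ i.i.d. centered symmetric $N\times N$ matrices with norm at most $R$ and second moment at most $\sigma^2I$, the norm of the average exceeds $\delta$ with probability at most $2N\exp\big(-n\delta^2/(2\sigma^2+2R\delta/3)\big)$. Take $\delta=N^{-1/10}\le1/2$. Then the event
$$\mathcal G:\qquad-\delta(\Sigma+I)\preceq\hat\Sigma-\Sigma\preceq\delta(\Sigma+I)$$
fails with probability at most $2N\exp(-n\delta^2/(4K^2N))$. This is at most $n^{-1/2}$ for large $N_0$, because $n\delta^2/N\ge n^{1/5}$.

On $\mathcal G$ we have $(\hat\Sigma+I)^{-1}\preceq2P\preceq2I$ and $\Sigma\preceq2(\hat\Sigma+\delta I)$. For $t>-1$, the number $q=t^2/(1+t)$ satisfies $t\le q+\sqrt q$ and $q=t-1+1/(1+t)$. Applying these relations to the eigenvalues of $\hat\Sigma$ gives, on $\mathcal G$,
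$$\Sigma\preceq2\big(Q+Q^{1/2}+\delta I\big),\qquad Q_{ii}\le\hat\Sigma_{ii}+1\le3.\tag{6}$$

The vector $v=w^\circ-w^*$ is independent of $\hat\Sigma$, and $|\langle\tilde x,v\rangle|\le2K$. Hence $\mathbb E\|Xv\|_P^2\le4K^2\,\mathbb E\|\tilde x\|_P^2\le4K^3N$. Since $\Sigma P\Sigma\preceq\Sigma$,
$$\mathbb E\big[\|v\|_Q^2\mathbf 1_{\mathcal G}\big]\le2\,\mathbb E\|\hat\Sigma v\|_P^2\le2\,\mathbb E\|v\|_\Sigma^2+8K^3N/n.\tag{7}$$

**Step 5: Noise from the example.** Assume $\mathcal G$. Put
$$D=\tfrac b6\operatorname{diag}(w_i^{-1-\gamma}),\qquad H=D+cQ,\qquad g'=DH^{-1}g,\qquad g''=cQH^{-1}g,$$
so that $g=g'+g''$. We have $\operatorname{tr}D^{-1}\le6/b$, and hence $g^\top H^{-1}g\le24/b$. By Cauchy–Schwarz and (6),
$$|g_i''|^2\le cQ_{ii}\;g^\top H^{-1}g\le72c/b.$$
Now $c\le n$. Also $b\ge n^{2/5}$ for large $N_0$, since $s\le\sqrt n$ and $10\le\lambda\le10+\log n$. Therefore $|g_i'|\le2+9n^{3/10}\le b/6$ for large $N_0$.

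Apply Lemma 4 to $g'$, and complete the square for $g''$. This gives
$$Z'\le\tfrac12\|H^{-1}g\|_D^2+\tfrac c2\|H^{-1}g\|_Q^2=\tfrac12g^\top H^{-1}g,\qquad\text{so}\qquad\mathbb EZ'\le2\operatorname{tr}(H^{-1}\Sigma).$$

To bound the trace, let $U=\{i:w_i>1/s\}$, so $|U|\le s$. Put
$$\mu=6s^{-\gamma}/b=\tfrac12\sqrt{\lambda/n}\ge n^{-1/2}.$$
The block inversion formula gives $H^{-1}=F+R$. Here $F$ is the inverse of the $U^c\times U^c$ block of $H$, padded with zeros. The matrix $R$ satisfies $0\preceq R\preceq H^{-1}$ and has rank at most $|U|$. Four estimates follow.

- Since $H\succeq D$ and $\Sigma_{ii}\le1$, we have $\operatorname{tr}(F\Sigma)\le\frac6b\sum_{i\notin U}w_i^{1+\gamma}\le\mu$.
- Since $R\preceq D^{-1}$ and $\delta\le s^{-\gamma}$, we have $\delta\operatorname{tr}R\le\mu$.
- Since $R^{1/2}QR^{1/2}\preceq I/c$ has rank at most $s$, we have $\operatorname{tr}(RQ)\le s/c=n^{-1/2}\le\mu$.
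- The ordered eigenvalues of $R$ are at most those of $D^{-1}$, and at most $|U|$ of them are nonzero. Thus
$$\operatorname{tr}R^{1/2}\le\sqrt{6/b}\sum_{i\in U}w_i^{(1+\gamma)/2}\le\sqrt{6/b}\;s^{(1-\gamma)/2}=\sqrt{\mu s}.$$
It follows that $\operatorname{tr}(RQ^{1/2})\le\|R^{1/2}Q^{1/2}\|\operatorname{tr}R^{1/2}\le\sqrt{\mu s/c}\le\mu$.

Together with (6), these give $\operatorname{tr}(H^{-1}\Sigma)\le7\mu$. Hence
$$\mathbb EZ'\le7\sqrt{\lambda/n}.\tag{8}$$
Finally, $N/s\le64K^3(1+N/\sqrt n)^2$, so $\lambda\lesssim K+\log(1+N/\sqrt n)$.

**Step 6: Recursion.** Let $\mathcal E_n$ be the expected excess risk of RBMD on $n$ examples. In the second branch, $c/n'\le1/\Lambda$. Combine (4), (5), (7), (8) and (1), and bound the excess risk by $4$ outside $\mathcal G$. For a universal constant $C$,
$$\mathcal E_n\le C\rho_{n'}+\frac{2\mathcal E_{n'}+8K^3N/n'}{\Lambda}+\frac4{\sqrt{n'}}\le(C+5)\rho_{n'}+\frac{\mathcal E_{n'}}{32}.$$
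Since $n'\ge n/4$, we have $\rho_{n'}\le3\rho_n$. Induction on $n$, with Step 3 as the base, gives $\mathcal E_n\lesssim\rho_n$. The theorem follows from $K\le8d/k$, $N=2d$ and $\mathcal E_n\le4$. ∎

## B Proof of Theorem 2

We return to $x\in[-1,1]^d$. Each construction fixes the law of $x$. For $\|w\|_1\le1/2$, the label $y\in\{\pm1\}$ has conditional mean $\langle w,x\rangle$. The excess risk of any predictor $\hat f$ is then $\mathbb E(\hat f(x)-\langle w,x\rangle)^2$. All bounds average over a prior on $w$, so we may take the learner to be deterministic.

Let $\mathbb P_w$ be the law of everything the learner sees. Let $S_t$ be the set of attributes it reads in example $t$. Let $\bar x_t$ be the function $\mathbb E[x\mid x_S]$ evaluated at $S=S_t$ and the observed values.

**Lemma 5.** *If $\|w\|_1,\|w'\|_1\le1/2$, then*
$$\mathrm{KL}(\mathbb P_w\|\mathbb P_{w'})\le4\sum_t\mathbb E_w\langle w-w',\bar x_t\rangle^2.$$

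*Proof.* Under $w=0$, labels are independent of attributes. The event that the learner reads prescribed sets is determined by the labels and the values on those sets. Therefore
$$\frac{d\mathbb P_w}{d\mathbb P_0}=\prod_t\big(1+y_t\langle w,\bar x_t\rangle\big),$$
and every factor lies in $[1/2,3/2]$.

The divergence is thus a sum over $t$. In term $t$, condition on all other examples. The learner then acts on example $t$ by a fixed adaptive rule, and the term is the divergence between the two laws of what this rule observes. It is at most their $\chi^2$ divergence, which is
$$\mathbb E_0\frac{\langle w-w',\bar x_t\rangle^2}{1+y_t\langle w',\bar x_t\rangle}\le4\,\mathbb E_w\langle w-w',\bar x_t\rangle^2.$$
Here both expectations are over example $t$ only. Averaging over the other examples finishes the proof. ∎

### B.1 Independent attributes

This construction adapts standard arguments for adaptive sensing [17] and aggregation [4].

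Let $x$ be uniform on $\{\pm1\}^d$. Take an integer $1\le s\le d/2$ and an amplitude $\theta\le1/(2s)$. Form $s$ disjoint blocks of $\beta=\lfloor d/s\rfloor\ge2$ attributes, so that $s\beta\ge d/2$. Independently for each block $l$, let $J_l=0$ with probability $1/2$, and otherwise let $J_l$ be uniform on $[\beta]$. The vector $w$ equals $\theta$ at position $J_l$ of each block with $J_l\ne0$, and is zero elsewhere.

Let $\hat w=\mathbb E_x[\hat f(x)x]$. By Bessel's inequality, the excess risk is at least $\|\hat w-w\|^2$. Let $\hat J_l$ be the position of a largest entry of $\hat w$ in block $l$. If $J_l\ne0$ and $\hat J_l\ne J_l$, that block contributes at least $\theta^2/2$. Therefore
$$\frac1s\sum_l\Pr(\hat J_l=J_l\mid J_l\ne0)\le\frac34\quad\Longrightarrow\quad\text{expected excess risk}\ge\frac{s\theta^2}{16}.\tag{9}$$

**Proof of part 1.** Let $T_{lj}$ count the readings of attribute $j$ of block $l$. Fix the other blocks. By Lemma 5, the divergence of the law with $J_l=0$ from the law with $J_l=j$ is at most $4\theta^2$ times the mean of $T_{lj}$ under the former. Moreover, $\sum_{l,j}\mathbb E[T_{lj}\mid J_l=0]\le2M$. The average divergence over $l$, $j$ and the other blocks is thus at most
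$$8\theta^2M/(s\beta)\le16\theta^2M/d.$$

Choose $\theta=\min\{1/2,\sqrt{d/(128M)}\}$ and $s=\min\{\lfloor d/2\rfloor,\lfloor1/(2\theta)\rfloor\}$. The average divergence is at most $1/8$. By Pinsker's and Jensen's inequalities, the average in (9) is at most $1/\beta+1/4\le3/4$. The expected excess risk is therefore $\gtrsim\min\{\theta,d\theta^2\}$, which proves part 1. ∎

**The logarithmic term.** Suppose $\lambda:=\log(1+d/\sqrt n)\ge6$. Choose $s=\lceil\sqrt{4n/\lambda}\rceil\le2\sqrt n$ and $\theta=1/(2s)$. Then $\beta\ge e^{\lambda/2}$. By Lemma 5, the divergence of the law with $J_l=j$ from the law with $J_l=0$ is at most $n/s^2\le\lambda/4$. Fano's inequality bounds each probability in (9) by $(\lambda/4+\log2)/(\lambda/2)\le3/4$. Hence
$$\mathcal R(d,k,n)\gtrsim\min\{1,\sqrt{\lambda/n}\}\qquad\text{whenever }\lambda\ge6.\tag{10}$$

### B.2 Nearly degenerate attributes

We need a matrix $V\in\mathbb R^{d\times r}$ with orthonormal columns whose row submatrices satisfy
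$$\|V_T\alpha\|_1\ge\kappa\sqrt d\,\|\alpha\|\qquad\text{for all }\alpha\in\mathbb R^r\text{ and all }|T|\ge d-k.\tag{11}$$
Such matrices come from almost Euclidean sections of $\ell_1^d$ [18].

**Lemma 6.** *If $k<d$, (11) can be met with $r=1$ and $\kappa=(d-k)/d$. If $k\le d/2$, it can be met with $r\ge d/7200$ and $\kappa=1/25$.*

*Proof.* The constant unit vector gives the first claim, and also the second when $d<3600$. Otherwise, let $r=\lfloor d/3600\rfloor$ and let $G$ be a $d\times r$ standard Gaussian matrix. Symmetrization and contraction give
$$\mathbb E\min_{\|\alpha\|=1}\|G\alpha\|_1\ge d\sqrt{2/\pi}-2\sqrt{dr}.$$
Since $\mathbb E\|G\|\le\sqrt d+\sqrt r$, the right side exceeds $\frac34\sqrt d\,\mathbb E\|G\|$. So some $G$ has rank $r$ and satisfies $\|v\|_1\ge\frac34\sqrt d\|v\|$ on its column space. Deleting at most $d/2$ coordinates reduces $\|v\|_1$ by at most $\sqrt{d/2}\,\|v\|$, and $\frac34-\frac1{\sqrt2}>\frac1{25}$. ∎

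Let $\varphi(t)=\cos^2(\pi t/2)\mathbf 1\{|t|\le1\}$. This is an even, log-concave, continuously differentiable probability density. On $(-1,1)$ it satisfies
$$(1-t^2)\,|\varphi'(t)/\varphi(t)|\le4,\qquad\int\varphi'^2/\varphi=\pi^2,\qquad\int t^2\varphi\le1/3.\tag{12}$$
Write $\Phi(v)=\prod_i\varphi(v_i)$ for a vector of any length. Let $u$ have density proportional to $\Phi$ on the subspace $\ker V^\top$. Let $z$ be uniform on $[-1,1]^d$ and independent of $u$. For $0<\tau\le1/4$, define the attributes by
$$x_i=u_i+e_i,\qquad e_i=\tau z_i(1-u_i^2).\tag{13}$$
Then $\|x\|_\infty\le1$ and $V^\top x=V^\top e$.

Fix $|S|\le k$ and put $T=S^c$. By (11), the least singular value of $V_T$ is at least $\kappa$. Let $p_T$ be the density of $V_T^\top v$ when $v\in\mathbb R^T$ has density $\Phi$. With $W=\ker V_T^\top$,
$$p_T(V_T^\top\omega)\propto\int_W\Phi(v+\omega)\,dv\qquad(\omega\in\mathbb R^T).\tag{14}$$
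So $p_T$ is even and continuously differentiable. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa's theorem). The density of $u_S$ is proportional to $\Phi(u_S)\,p_T(V_S^\top u_S)$.

In particular, the density of $u_i$ is $\varphi$ times a function that is nonincreasing in $|u_i|$. Chebyshev's association inequality and (12) give
$$\mathbb Eu_i^2\le1/3,\qquad\mathbb E\|\nabla\log\Phi(u)\|^2\le\pi^2d.\tag{15}$$
The variables $e_i$ are centered and uncorrelated, and $\mathbb Ee_i^2\ge\frac{\tau^2}3(1-\mathbb Eu_i^2)^2$. Therefore
$$\mathbb E\,V^\top xx^\top V\succeq\tfrac4{27}\tau^2I.\tag{16}$$

Thus each coordinate of $V^\top x$ has size of order $\tau$. The next two lemmas show that $k$ readings move its conditional mean only at order $\tau^2$. Put $\Gamma_S=\|\nabla\log p_T(V_S^\top u_S)\|$.

**Lemma 7.** *For every $|S|\le k$, almost surely*
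$$\Gamma_S\le\kappa^{-1}\,\mathbb E\big[\|\nabla\log\Phi(u)\|\,\big|\,u_S\big].$$
*If $k\le\kappa^2d/40$, then also $\Gamma_S\le40\sqrt k/\kappa^2$.*

*Proof.* Differentiating (14) gives
$$\nabla\log p_T(\zeta)=(V_T^\top V_T)^{-1}V_T^\top\,\mathbb E\big[\nabla\log\Phi(v)\,\big|\,V_T^\top v=\zeta\big].$$
At $\zeta=-V_S^\top u_S$, this conditional law of $v$ is the law of $u_T$ given $u_S$. Since $p_T$ is even, the first claim follows.

For the second claim, (11) bounds the support function of $V_T^\top[-1,1]^T$ from below. This set therefore contains the ball of radius $\kappa\sqrt d$. So every $\zeta$ with $\|\zeta\|\le2\sqrt k$ equals $V_T^\top\omega$ for some $\omega$ with
$$\|\omega\|_\infty\le2\sqrt k/(\kappa\sqrt d)\le1/\pi.$$
By the symmetry $v\mapsto-v$ and the arithmetic–geometric mean inequality,
$$\int_W\Phi(v+\omega)\,dv\ge\int_W\prod_{i\in T}\varphi_i(v_i)\,dv,$$
where
$$\varphi_i(t)=\sqrt{\varphi(t+\omega_i)\varphi(t-\omega_i)}=\big(\varphi(t)-\sin^2(\pi\omega_i/2)\big)_+.$$
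Each $\varphi_i$ is even and log-concave, and $\varphi_i/\varphi$ is nonincreasing in $|t|$. Also $\int\varphi_i\ge1-\pi^2\omega_i^2/2\ge e^{-\pi^2\omega_i^2}$.

Start from $\int_W\Phi$ and replace the factors $\varphi$ by $\varphi_i$ one at a time, as in Kanter's comparison argument [19]. Just before replacement $i$, normalize the integrand to a probability density on $W$. By Prékopa's theorem, the marginal of $v_i$ is $\varphi$ times an even log-concave function, or else a point mass at zero. The replacement multiplies the integral by the mean of $\varphi_i/\varphi$ under this marginal. By Chebyshev's association inequality, that mean is at least $\int\varphi_i$. Consequently,
$$p_T(0)\ge p_T(\zeta)\ge e^{-\pi^2\|\omega\|^2}p_T(0)\ge e^{-40k/\kappa^2}p_T(0).$$

The convex function $-\log p_T$ thus varies by at most $40k/\kappa^2$ on the ball of radius $2\sqrt k$. On the ball of radius $\sqrt k$, its gradient has norm at most $40\sqrt k/\kappa^2$. This smaller ball contains $V_S^\top u_S$. ∎

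**Lemma 8.** *For the attributes (13), every learner that reads at most $k$ attributes per example satisfies*
$$\mathbb E_w\|V^\top\bar x_t\|^2\lesssim\tau^4k/\kappa^4\qquad\text{for all }t\text{ and all }\|w\|_1\le1/2.$$

*Proof.* First fix $S$. For each $z_i$, the map $u_i\mapsto x_i$ is an increasing bijection of $[-1,1]$ with derivative $1-2\tau z_iu_i\ge1/2$. Hold $x_S$ fixed and regard $u_i$ as a function of $z_i$. Then $|\partial u_i/\partial z_i|\le2\tau(1-u_i^2)$.

The conditional density of $z_S$ given $x_S$ is
$$q(z_S)\propto p_T(V_S^\top u_S)\prod_{i\in S}\frac{\varphi(u_i)}{1-2\tau z_iu_i}.$$
The first factor contributes a vector of norm at most $2\tau\Gamma_S$ to $\nabla\log q$. By (12), each numerator contributes at most $8\tau$ to its coordinate. Each denominator contributes at most $6\tau$. Hence $\|\nabla\log q\|\le\tau(2\Gamma_S+14\sqrt k)$.

The density $q$ is continuously differentiable, and its gradient vanishes wherever $q$ does. Integration by parts gives $\mathbb E[z_i\mid x_S]=\mathbb E\big[\frac{1-z_i^2}2\,\partial_i\log q\,\big|\,x_S\big]$. Therefore
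$$\big\|\mathbb E[z_S\mid x_S]\big\|\le\tau\big(\mathbb E[\Gamma_S\mid x_S]+7\sqrt k\big).$$
For $i\in S$ we have $|e_i-\tau z_i(1-x_i^2)|\le2\tau^2$. For $i\notin S$ we have $\mathbb E[e_i\mid x_S]=0$. Since $V^\top x=V^\top e$,
$$\big\|V^\top\mathbb E[x\mid x_S]\big\|\le\tau^2\big(\mathbb E[\Gamma_S\mid x_S]+9\sqrt k\big).\tag{17}$$

If $k\le\kappa^2d/40$, Lemma 7 bounds (17) for every $S$ and almost every $x_S$. The claim follows however $S_t$ is chosen.

Otherwise, condition on all other examples and first draw example $t$ with $w=0$. Given $u_S$, the vector $x_S$ is independent of $u$. Lemma 7 therefore gives
$$\mathbb E[\Gamma_S\mid x_S]\le\kappa^{-1}\,\mathbb E\big[\|\nabla\log\Phi(u)\|\,\big|\,x_S\big].$$
The event $\{S_t=S\}$ is determined by $(y,x_S)$. So at $S=S_t$, the right side is the conditional expectation of $\kappa^{-1}\|\nabla\log\Phi(u)\|$ given the observation of example $t$. By Jensen's inequality and (15), its second moment is at most $\pi^2d/\kappa^2\le400k/\kappa^4$. Drawing example $t$ with parameter $w$ instead multiplies this bound by at most $3/2$. With (17), this proves the claim. ∎

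**Proof of parts 2 and 3.** Draw $\sigma$ uniformly from $\{\pm1\}^r$. Put $\alpha_\sigma=\sigma/(2\sqrt{dr})$ and $w_\sigma=V\alpha_\sigma$. Then $\|w_\sigma\|_1\le\sqrt d\,\|\alpha_\sigma\|=1/2$. Let $\sigma^j$ be $\sigma$ with sign $j$ flipped. Lemmas 5 and 8 give, for every $\sigma$,
$$\frac1r\sum_{j=1}^r\mathrm{KL}\big(\mathbb P_{w_\sigma}\|\mathbb P_{w_{\sigma^j}}\big)\le\frac4{dr^2}\sum_t\mathbb E_{w_\sigma}\|V^\top\bar x_t\|^2\lesssim\frac{nk\tau^4}{\kappa^4dr^2}.$$
Choose $\tau^2=\min\{1/16,\ c_0\kappa^2r\sqrt{d/(nk)}\}$, where the universal constant $c_0$ makes this average at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors is at most $1/2$. Every estimator of $\sigma$ therefore gets at least $r/4$ signs wrong in expectation.

Let $\langle\hat\alpha,V^\top x\rangle$ be the $L^2$ projection of $\hat f$ onto the span of the coordinates of $V^\top x$. The law of $x$ does not depend on $\sigma$, so $\hat\alpha$ is a function of the learner's observations. By (16), the expected excess risk is at least
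$$\frac4{27}\tau^2\,\mathbb E\|\hat\alpha-\alpha_\sigma\|^2\ge\frac4{27}\tau^2\cdot\frac r4\cdot\frac1{4dr}=\frac{\tau^2}{108d}.$$
We conclude that
$$\mathcal R(d,k,n)\gtrsim\min\Big\{\frac1d,\ \frac{\kappa^2r}{\sqrt{dkn}}\Big\}.\tag{18}$$

Part 3 follows from (18) and the first case of Lemma 6, since $\kappa\ge1/d$ and $k<d$.

For part 2, let $\epsilon=\sqrt{d/(kn)}$. If $\epsilon\le1/d$, then (18) and the second case of Lemma 6 give $\mathcal R\gtrsim\epsilon$. If $\epsilon>1/d$, then part 1 with $M=nk$ gives $\mathcal R\gtrsim\min\{1,\epsilon,d\epsilon^2\}=\min\{1,\epsilon\}$. This accounts for the term $d/k$ in $\rho$. The logarithmic term is covered by (10) when it is at least $6$, and is at most $3d/k$ otherwise. ∎
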